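\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of continuous approximation by non-overlapping\\ Convolutional Neural Networks, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang stated that non-overlapping convolutional neural networks (CNNs) with a sigmoidal function uniformly approximate every continuous function on a compact subset of $\R^n$, whenever the kernel lengths have product $n$. We give a short proof for every bounded sigmoidal function, provided that enough channels pass between the layers. It rests on a weighted average, a geometric series and a staircase, and it quotes no approximation theorem. Neither proviso can be dropped. In particular, the statement is false for the one-channel networks used in the original proof. For nondecreasing sigmoidal functions we determine exactly when the one-channel statement is true, and prove it in all those cases.
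\end{abstract}

\section{Introduction}

A stable method for an inverse problem is a continuous map from data to solutions. Before training a class of networks to act as such a map, one wants to know that the class is dense among continuous maps. Throughout, $|\cdot|$ is the Euclidean norm, and the error on a nonempty compact set $K$ is measured by $\|f\|_K=\sup_{x\in K}|f(x)|$. A function $\varphi:\R\to\R$ is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

For fully connected networks with one hidden layer,
\begin{equation}\label{eq:g}
g(u)=\sum_{j=1}^{q}\beta_j\,\varphi(w_j\cdot u+b_j),\qquad w_j\in\R^d,\quad b_j\in\R,\quad \beta_j\in\R^m,
\end{equation}
Cybenko \cite{Cybenko} derived density from the Hahn--Banach and Riesz theorems, and Hornik et al.\ \cite{HSW} derived it from the Stone--Weierstrass theorem. Jones \cite{Jones} and Chen et al.\ \cite{CCL} treated bounded sigmoidal functions. The shortest proof we know applies Stone--Weierstrass to exponentials and then approximates in one variable by a staircase; see \cite{DS,Pinkus} for this reduction to one variable. Monico \cite{Monico} and Sung \cite{Sung} avoid these general theorems, but use three and two hidden layers respectively, with $\varphi$ continuous and monotone.

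Chang \cite{Chang} studied non-overlapping CNNs, whose stride equals the kernel length. Given a map $f$ on $(\R^a)^k$, write $\bm f$ for its \emph{patchwise extension}: it cuts a sequence of vectors of $\R^a$ into consecutive patches of length $k$ and applies $f$ to each patch. A non-overlapping CNN on $\R^n$, where $n=k_1\cdots k_M$, is a composition
\[
G=\bm g_M\circ\cdots\circ\bm g_1,\qquad g_i:(\R^{m_{i-1}})^{k_i}\to\R^{m_i}\ \text{ of the form \eqref{eq:g}},\qquad m_0=1.
\]
Thus $\bm g_i$ is a hidden layer with arbitrarily many kernels $w$ of length $k_i$, followed by $m_i$ unbiased kernels of length one. We call $m_i$ its number of \emph{channels}. Each entry of its output depends on a block of $n_i=k_1\cdots k_i$ inputs.

The main theorem of \cite{Chang} (Theorem 2 there) asserts that these networks approximate every continuous real function on a compact set. Its statement does not specify the $m_i$, but its proof takes $m_i=1$. \emph{With that choice the assertion is false.} Let $\varphi$ be continuous, $n=4$ and $k_1=k_2=2$, so that $G(u,v)=g_2(g_1(u),g_1(v))$ for $u,v\in\R^2$. The odd real function $g_1(u)-g_1(-u)$ vanishes at some point $u$ of the unit circle. There $G(u,u)=G(-u,u)$, whereas $F(u,v)=u\cdot v$ takes the values $1$ and $-1$. Hence the error on $[-1,1]^4$ is at least $1$, whatever the number of hidden kernels.

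The gap is that Theorem 1 of \cite{Chang} is proved only for patchwise targets $\bm f$, and is then used for arbitrary ones. We prove the following forms of the two theorems.

\begin{theorem}\label{thm1}
Let $\varphi$ be bounded and sigmoidal, $K\subset\R^d$ compact, $f:K\to\R^m$ continuous and $\varepsilon>0$. Then $\|g-f\|_K<\varepsilon$ for some $g$ of the form \eqref{eq:g}. Thus the CNN $\bm g$ with one hidden layer is within $\varepsilon$ of $\bm f$, entry by entry, on all inputs whose patches lie in $K$.
\end{theorem}

Theorem \ref{thm1} is the classical density theorem, which \cite{Chang} quotes as a lemma. It holds the analytic difficulty, so we prove it in full in Section \ref{sec2}. The main theorem allows arbitrary targets.

\begin{theorem}\label{thm2}
Let $\varphi$ be bounded and sigmoidal and let $n=k_1\cdots k_M$. Suppose that $m_M=m$ and that, for $1\le i\le M$,
\begin{equation}\label{eq:channels}
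m_i\ge n_i\ \text{ if } n_i<n,\qquad\qquad m_i\ge m\ \text{ if } n_i=n.
\end{equation}
Then for every compact $E\subset\R^n$, continuous $F:E\to\R^m$ and $\varepsilon>0$, some non-overlapping CNN $G$ with these kernel lengths and channels satisfies $\|G-F\|_E<\varepsilon$.
\end{theorem}

Theorem \ref{thm2} is proved in Section \ref{sec3}. It keeps every depth, every factorization of $n$, every compact set and every continuous target, and it includes the multi-output case \cite[Theorem 8]{Chang}. Section \ref{sec4}, on which the proof does not depend, shows that boundedness cannot be omitted, and that \eqref{eq:channels} is necessary when $\varphi$ is continuous and $m=1$.

The proof keeps the classical passage through exponentials and the classical staircase, and simplifies the other two steps. First, the Stone--Weierstrass theorem is replaced by the single formula \eqref{eq:S}. This combines two old devices: a normalized distance-weighted average in the manner of Shepard \cite{Shepard}, and the geometric series for a reciprocal. Our weights form a softmax, which Hu et al.\ \cite{Hu} also use to select interpolation points. Second, the layer-by-layer error estimates of \cite{Chang}, which occur earlier in Mhaskar and Poggio \cite{MP}, are replaced by the standard fact that continuous convergence is preserved under composition. Beyond the elementary properties of $\exp$, only compactness is used.

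\section{Proof of Theorem \ref{thm1}}\label{sec2}

\begin{definition}
An exponential sum is a finite sum $S(x)=\sum_j c_je^{w_j\cdot x}$, with $w_j\in\R^d$ and with scalar or vector coefficients $c_j$.
\end{definition}

Constants are exponential sums. So are sums of exponential sums, and their products with scalar exponential sums.

\begin{lemma}\label{lem:exp}
Every continuous $f:K\to\R^m$ on a compact set $K\subset\R^d$ is a uniform limit of exponential sums.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, take $\delta>0$ such that $|f(x)-f(y)|\le\varepsilon$ for $x,y\in K$ with $|x-y|\le2\delta$. Take a finite set $Y\subset K$ such that every point of $K$ is within $\delta$ of $Y$. For $t>0$ and $y\in Y$ put
\[
p_y(x)=a\,e^{t(2x\cdot y-|y|^2)}=a\,e^{t|x|^2}e^{-t|x-y|^2},\qquad
P=\sum_{y\in Y}f(y)\,p_y,\qquad Q=\sum_{y\in Y}p_y,
\]
where $a=a(t)>0$ is so small that $Q\le1$ on $K$. Then
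\begin{equation}\label{eq:S}
S=P\sum_{r=0}^{R-1}(1-Q)^r=\frac PQ\,\bigl(1-(1-Q)^R\bigr)
\end{equation}
is an exponential sum, by its first expression.

At $x\in K$, the quotient $P/Q$ is the average of the values $f(y)$ with weights $p_y/Q$. Choose $z\in Y$ with $|x-z|\le\delta$. Every $y$ with $|x-y|>2\delta$ has weight at most $p_y(x)/p_z(x)\le e^{-3t\delta^2}$, and every other $y$ has $|f(y)-f(x)|\le\varepsilon$. Hence
\[
\|S-f\|_K\le\varepsilon+2\|f\|_K\,(\#Y)\,e^{-3t\delta^2}+\|f\|_K\bigl(1-\min_KQ\bigr)^R .
\]
Take $t$ large and then $R$ large. Since $\min_KQ>0$, the right side falls below $3\varepsilon$.
\end{proof}

It remains to turn one exponential into a hidden layer.

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem:exp} and linearity, it suffices to approximate $e^s$, where $s=w\cdot x$ is at most some $B$ on $K$. Let $H$ be the indicator function of $[0,\infty)$. For $N\ge1$ put $h=e^B/N$ and $s_j=\log(jh)$, $1\le j\le N$. For $s\le B$ the staircase
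\[
h\sum_{j=1}^NH(s-s_j)=h\lfloor e^s/h\rfloor
\]
is within $h$ of $e^s$. Choose $\rho>0$ so that the intervals $(s_j-\rho,s_j+\rho)$ are disjoint. Then choose $\lambda>0$ so that $|\varphi(\lambda v)-H(v)|\le1/N$ whenever $|v|\ge\rho$. Replacing $H(s-s_j)$ by $\varphi(\lambda(s-s_j))$ changes each term by at most $1/N$, except possibly one term, which changes by at most $1+\sup|\varphi|$. Therefore
\[
\Bigl|e^s-h\sum_{j=1}^N\varphi\bigl(\lambda(s-s_j)\bigr)\Bigr|\le\frac{e^B}{N}\bigl(3+\sup|\varphi|\bigr)\qquad(s\le B).
\]
With $s=w\cdot x$ the approximant has the form \eqref{eq:g}, and the bound tends to $0$ as $N\to\infty$.
\end{proof}

No continuity, monotonicity or measurability of $\varphi$ was needed.

\section{Proof of Theorem \ref{thm2}}\label{sec3}

We first approximate compositions of patchwise maps. For $m_i=1$, this is the conclusion that the argument in \cite[Section 3]{Chang} supports.

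\begin{lemma}\label{lem:comp}
Let $\varphi$ be bounded and sigmoidal, and let $f_i:(\R^{m_{i-1}})^{k_i}\to\R^{m_i}$ be continuous for $1\le i\le M$. On every compact $E\subset\R^n$, the map $\Phi=\bm f_M\circ\cdots\circ\bm f_1$ is a uniform limit of non-overlapping CNNs with the same $k_i$ and $m_i$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm1}, choose $g_i^\nu$ within $1/\nu$ of $f_i$ on the ball $|u|\le\nu$. Then $u_\nu\to u$ implies $g_i^\nu(u_\nu)\to f_i(u)$, also along subsequences. This property passes to patchwise extensions and to compositions. So $G^\nu=\bm g^\nu_M\circ\cdots\circ\bm g^\nu_1$ satisfies $G^\nu(x_\nu)\to\Phi(x)$ whenever $x_\nu\to x$. If $\|G^\nu-\Phi\|_E$ did not tend to $0$, compactness would give a subsequence of points $x_\nu\to x$ in $E$ with $|G^\nu(x_\nu)-\Phi(x_\nu)|$ bounded away from $0$. But both terms tend to $\Phi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
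By Lemma \ref{lem:exp} we may assume that $F$ is an exponential sum, hence continuous on all of $\R^n$. Let $r\ge1$ be the first index with $n_r=n$. Suppose first that equality holds in \eqref{eq:channels}. For $i<r$ let $f_i:(\R^{n_{i-1}})^{k_i}\to\R^{n_i}$ be concatenation, where $n_0=1$. Stage $r$ then receives a single patch, the whole input, and we take $f_r=F$. For $i>r$ we have $k_i=1$, and we let $f_i$ be the identity of $\R^m$. If there are further channels, fill them with zeros and ignore them at the next stage. Then $F=\bm f_M\circ\cdots\circ\bm f_1$, and Lemma \ref{lem:comp} applies.
\end{proof}

In network terms, the length-one kernels of $\bm g_i$ act linearly, so they can be multiplied into the kernels of $\bm g_{i+1}$. What remains is an ordinary CNN: $M$ convolutional layers with kernel length and stride $k_i$, each followed by $\varphi$, and one linear output layer. For this architecture Theorem \ref{thm2} gives density under just the condition announced in \cite{Chang}, that each hidden layer have enough kernels.

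\section{Necessity of the hypotheses}\label{sec4}

\subsection{The number of channels}

\begin{theorem}\label{thm3}
Let $\varphi$ be sigmoidal, $n=k_1\cdots k_M$ and $m_M=m=1$.
\begin{enumerate}
\item[(a)] If $\varphi$ is continuous and $m_i<n_i<n$ for some $i$, there is a quadratic polynomial $F$ such that $\|G-F\|_{[-1,1]^n}\ge1$ for every $G$.
\item[(b)] If $\varphi$ is nondecreasing and discontinuous, the conclusion of Theorem \ref{thm2} holds with all $m_i=1$.
\end{enumerate}
Consequently, for nondecreasing $\varphi$, one-channel networks approximate all continuous real functions on all compact subsets of $\R^n$ if and only if at most one $k_i$ exceeds $1$ or $\varphi$ is discontinuous.
\end{theorem}

Part (a) uses the Borsuk--Ulam theorem \cite{Borsuk}: a continuous map from the unit sphere of $\R^d$ to $\R^c$, with $c<d$, takes equal values at some pair $u,-u$. For $c=1$ this follows from the intermediate value theorem. The same contrast between continuous and discontinuous encodings is known for Deep Sets \cite{Wagstaff}, where Borsuk--Ulam has also been used to bound the dimension of the encoding \cite{Syed}.

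\begin{proof}
(a) Cut the input into blocks of length $n_i$. There are at least two blocks; let $F$ be the inner product of the first two. The first $i$ stages apply one continuous map $\R^{n_i}\to\R^{m_i}$ to each block, and this map agrees at some unit vectors $u$ and $-u$. So $G$ agrees at $(u,u,0,\dots,0)$ and $(-u,u,0,\dots,0)$, where $F$ equals $1$ and $-1$.

(b) By Theorem \ref{thm1} we may assume $M\ge2$. Let $E\subset[-B,B]^n$. Choose $\delta>0$ so that $|F(x)-F(x')|\le\varepsilon$ for $x,x'\in E$ with $\max_l|x_l-x'_l|\le\delta$. Let $\varphi$ jump at $t_0$, and put
\[
J(s)=\lim_{\eta\downarrow0}\varphi(t_0+\eta s),\qquad
\psi(s)=\sum_{j\in\mathbb Z,\ |j\delta|\le B}J(s-j\delta).
\]
The limit is uniform on bounded sets. It equals $\varphi(t_0-)$, $\varphi(t_0)$, $\varphi(t_0+)$ for $s<0$, $s=0$, $s>0$ respectively. Thus $\psi$ is nondecreasing and has finite range, and it separates any two points of $[-B,B]$ that are more than $\delta$ apart.

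Every finite subset of a Euclidean space admits an injective linear functional, since only finitely many hyperplanes must be avoided. Let $\ell$ be one for $\psi(\R)^{k_1}$, and put $f_1(u)=\ell(\psi(u_1),\dots,\psi(u_{k_1}))$. On bounded sets, $f_1$ is a uniform limit of functions \eqref{eq:g}. The set $Z=\bm f_1(E)$ is finite, and $F$ varies by at most $\varepsilon$ on each fibre of $\bm f_1$ in $E$.

Choose linear functionals $f_2,\dots,f_M$ in turn, each injective on the finitely many patches that it receives from $Z$. Then $\Phi=\bm f_M\circ\cdots\circ\bm f_2$ is injective on $Z$. After following $f_M$ by an interpolating polynomial, we can therefore prescribe $\Phi$ on $Z$. We do this so that $\|\Phi\circ\bm f_1-F\|_E\le\varepsilon$.

Lemma \ref{lem:comp} gives $G'=\bm g_M\circ\cdots\circ\bm g_2$ within $\varepsilon$ of $\Phi$ on the closed $1$-neighbourhood of $Z$. Choose $\bm g_1$ so close to $\bm f_1$ that it maps $E$ into this neighbourhood and $\|\Phi\circ\bm g_1-\Phi\circ\bm f_1\|_E\le\varepsilon$. Then $\|G'\circ\bm g_1-F\|_E\le3\varepsilon$, which proves (b).

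Finally, if at most one $k_i$ exceeds $1$, then each $n_i$ is $1$ or $n$, so Theorem \ref{thm2} applies with all $m_i=1$. Otherwise $1<n_i<n$ for some $i$, and (a) or (b) applies.
\end{proof}

For example, the experiments in \cite{Chang} use $(k_1,k_2)=(1,500)$ and $(2,200)$. With one intermediate channel and a continuous sigmoidal function, the first architecture is universal as the hidden layers grow, and the second is not.

\subsection{Boundedness of the sigmoidal function}

Continuous sigmoidal functions and monotone ones are bounded, and the result that \cite{Chang} takes from \cite{HSW} concerns monotone ones. The definition in \cite{Chang} mentions only the two limits. These do not suffice even when $n=M=1$. The role of boundedness was stressed by Chen et al.\ \cite{CCL}; we include an example for completeness.

Choose $t_1,t_2,\dots$ dense in $(-1,1)$ and algebraically independent over $\mathbb Q$, and let $T$ be the set of these numbers. An affine bijection of $\R$ other than the identity sends at most two points of $T$ into $T$. Indeed, if it sends distinct $t_a,t_b,t_c$ to $t_{a'},t_{b'},t_{c'}$, then
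\[
(t_a-t_b)(t_{a'}-t_{c'})=(t_a-t_c)(t_{a'}-t_{b'}).
\]
This must be a polynomial identity. Unique factorization gives $\{a,b\}=\{a',b'\}$ and $\{a,c\}=\{a',c'\}$, so all three points are fixed.

Put $\varphi(t_j)=j$, and $\varphi=H$ off $T$. This function is sigmoidal. Consider $g=\sum_l\beta_l\,\varphi\circ A_l$ on $[0,1]$, with distinct affine maps $A_l$ and all $\beta_l\ne0$. If no nonconstant $A_l$ takes a value in $(-1,1)$ on $[0,1]$, then $g$ is constant there. Otherwise some $A_l$ takes infinitely many values $t_j$ on $[0,1]$. At all but finitely many of the corresponding points, the other nonconstant maps avoid $T$, so $g$ is unbounded. Hence $F(x)=x$ cannot be approximated uniformly.

\section{Conclusion}

The density of non-overlapping CNNs follows from formula \eqref{eq:S}, a staircase for $e^s$, and the concatenation of patches. The one-channel assertion of \cite{Chang} cannot be proved in general, because a continuous layer with too few channels identifies inputs that the target separates. For continuous sigmoidal functions and real targets, the exact condition for density is that $m_i\ge k_1\cdots k_i$ at every stage that does not yet see the whole input. We have made no attempt to minimize the number of hidden kernels.

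\end{document}
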